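\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\bf Estimating hidden population size from censored coupon counts when the density of an Erd\H{o}s--R\'enyi network is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the estimation of the size $N$ of a hidden population from the numbers of coupons passed on by the $n$ participants of one respondent-driven sampling survey. We work in the model of Yauck et al.\ (2024), where these numbers are censored binomial variables. We assume at least two coupons per participant, a mean degree bounded away from zero, and a network density $\rho$ and a sampling fraction bounded away from one. Let $R$ be the expected number of uncensored counts. For known $\rho$, we prove a normal approximation for the maximum likelihood estimator with error $O(R^{-1/2})$. For unknown $\rho$, we approximate its distribution function by one explicit formula with error $O(R^{-1/2}\log^A N)$, where $A$ is an absolute constant. Both bounds are uniform in the density, the sampling fraction and the number of coupons. Up to the same error and a continuity correction, no median-unbiased estimator based on the counts is more concentrated. If $R$ is of order $n$ and $n$ exceeds a sufficiently large power of $\log N$, the counts determine $N$ with vanishing relative error exactly when $n\gg\min\{(N/\rho)^{1/3},\rho^{-2}\}$.
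\end{abstract}

\noindent{\it Keywords:} Berry--Esseen bound; binomial index; censoring; efficiency; respondent-driven sampling; social networks.

\section{Introduction}

\textit{Respondent-driven sampling} (RDS) reaches a population without a sampling frame by letting participants recruit their peers (Heckathorn, 1997). A few \textit{seeds} receive \textit{coupons} and hand them to acquaintances, who receive coupons of their own when they enrol. The design is widely used in public health, where the size $N$ of the population must often be estimated from the same survey.

Existing estimators of $N$ draw on different parts of the data. Handcock et al.\ (2015) use the order in which degrees are observed, and Crawford et al.\ (2018) place a Bayesian model on the unobserved part of an Erd\H{o}s--R\'enyi graph. Berchenko et al.\ (2017) use recruitment times and prove asymptotic normality in a counting process model. Khan et al.\ (2018) use anonymized identifiers of contacts. Cheng et al.\ (2020) review the large-sample theory of size estimators.

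The closest work is that of Yauck et al.\ (2024), who model the number of coupons passed on by the $i$th participant as a $\mathrm{Binomial}(N-i,\rho)$ variable censored at the number $C$ of coupons received. Their Theorem~1 states asymptotic normality of a maximum likelihood estimator (MLE) when the network density $\rho$ is known and the number of uncensored counts is $o(N)$. It gives no error bound and no optimality statement. They also announce results for unknown $\rho$ in a web appendix, which we have not been able to consult.

An unknown $\rho$ is troublesome even for uncensored, identically distributed binomial counts. Blumenthal and Dahiya (1981) obtained normal limits for fixed $\rho$. Hall (1994) described the erratic behaviour of estimators as $\rho\to0$, with normal limits when $n\rho^2\to\infty$, and Schmidt-Hieber et al.\ (2021) proved posterior contraction. For a related population size problem, Berchenko (2026) found a boundary at sample size $N^{2/3}$, a limit law with an atom at infinity, and valid likelihood confidence sets at that boundary. A similar atom appears for time-to-detection surveys (arXiv:2612.21556).

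This paper determines the distribution of the global MLE in the censored model, with finite-sample error bounds. The main result, Theorem~\ref{th:unknown}, does not require $\rho$ to be known. It holds for every $C\ge2$, for sparse and dense graphs, and for sampling fractions that need not vanish, within the range of Assumption~\ref{as:range}. It is informative once the expected number of uncensored counts exceeds a power of $\log N$, even if almost all counts are censored. The boundary behaviour found in the works above, the normal regime, and a discrete regime with bounded error all appear as cases of one formula.

Section~\ref{sec:design} describes the design, and Section~\ref{sec:method} gives the model and the two approximation theorems. Section~\ref{sec:eff} treats efficiency and sample size, and Section~\ref{sec:viol} treats one violation of the coupon policy. All proofs are in the Supplementary Material that follows the Discussion.

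\section{Sampling design}\label{sec:design}

The population is the vertex set of an undirected graph $G$ with $N$ vertices. Each participant receives $C$ coupons for neighbours who have not yet enrolled. New seeds are added if the chains die out, and the survey stops at $n$ participants, numbered in order of enrolment.

\begin{defi}{\textbf{(Coupon counts).}}
Let $Y_i$ be the number of neighbours of participant $i$ who are not among the first $i$ participants. Let $Z_i$ be the number of coupons that participant $i$ passes on.
\end{defi}

The data in this paper are $Z_1,\dots,Z_n$. Estimators and events are understood to depend on these counts only.

\section{Methodology}\label{sec:method}

\subsection{Model assumptions}

The first two assumptions express the model of Yauck et al.\ (2024).

\begin{assum}{\textbf{(Random graph model).}}\label{as:graph}
The variables $Y_1,\dots,Y_n$ are independent, and $Y_i\sim\mathrm{Binomial}(N-i,\rho)$.
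\end{assum}

This holds if $G$ is an Erd\H{o}s--R\'enyi graph $\mathcal G(N,\rho)$ and the choice of each participant depends on $G$ only through the edges at earlier participants. The $N-i$ pairs counted by $Y_i$ have then not been examined when $i$ enrols.

\begin{assum}{\textbf{(Coupon distribution policy).}}\label{as:coupon}
For every $i$, $Z_i=\min(Y_i,C)$.
\end{assum}

\begin{assum}{\textbf{(Range of the parameters).}}\label{as:range}
For a fixed $\epsilon\in(0,1/2)$,
\[
C\ge2,\qquad 1\le n\le(1-\epsilon)N,\qquad \epsilon/N\le\rho\le1-\epsilon .
\]
\end{assum}

Assumption~\ref{as:range} concerns the true parameters only, and the estimators do not use $\epsilon$. We write $x\lesssim y$ if $x\le c\,y$ with $c$ depending only on $\epsilon$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

\subsection{Model and likelihood}

Put $\theta=\rho/(1-\rho)$, $p_i(k)=\binom{N-i}{k}\rho^k(1-\rho)^{N-i-k}$ and $\pi_i=\PP[Y_i<C]$. The mass function of $Z_i$ is
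\begin{equation}\label{eq:f}
f_i(k)=p_i(k)\quad(k<C),\qquad f_i(C)=1-\sum_{k<C}p_i(k).
\end{equation}
The likelihood is $\mathcal L(N,\rho)=\prod_if_i(Z_i)$, and $R=\sum_i\pi_i$ is the expected number of uncensored counts.

For known $\rho$, let $\hat N_\rho$ maximize $\mathcal L(K,\rho)$ over integers $K\ge n$, with $\hat N_\rho=\infty$ if all counts are censored. For unknown $\rho$, the parameter space $\Theta$ consists of the pairs $(K,\rho')$ with integer $K\ge n$ and $0<\rho'<1$, together with their limits $(\infty,\lambda')$, $\lambda'>0$, under which the $Y_i$ are $\mathrm{Poisson}(\lambda')$. Let $\hat N$ be the first coordinate of any global maximizer of $\mathcal L$ on $\Theta$, defined arbitrarily if none exists.

Reading $\binom{N-i}{k}$ as a polynomial in $N$, let $S_{i1}$ and $S_{i2}$ be the derivatives of $\log f_i(Z_i)$ with respect to $\log N$ and $\log\theta$. The information about $\log N$, for known and unknown $\rho$ respectively, is
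\[
I=\sum_{i=1}^n\EE S_{i1}^2,\qquad J=\min_{x\in\mathbb R}\sum_{i=1}^n\EE(S_{i1}-xS_{i2})^2 .
\]
Both are computed from finite sums, and $J\le I$.

\subsection{Inferential procedures for $N$}

We begin with known $\rho$. Throughout, $\Phi$ is the standard normal distribution function, and suprema over $K$ run over integers.

\begin{theor}{\textbf{(Normal approximation for known density).}}\label{th:known}
There is a constant $c_\epsilon$ such that, under Assumptions \ref{as:graph}--\ref{as:range},
\[
\sup_{K\ge n}\left|\PP[\hat N_\rho\le K]-\Phi\left(\sqrt I\,\frac{K+\frac12-N}{N}\right)\right|\le\frac{c_\epsilon}{\sqrt R}.
\]
If $R\ge c_\epsilon$, then $I\asymp R\,[N\rho+\{(N-n)\rho-C\}_+^2]$ and $I\lesssim nN\rho$.
\end{theor}

Hence $\sqrt I(\hat N_\rho-N)/N$ is asymptotically standard normal whenever $R\to\infty$ and $n\rho/N\to0$.

Three points of comparison with Yauck et al.\ (2024) should be noted. First, their theorem uses the conditional likelihood of the $r$ uncensored counts. We use the full likelihood, as their simulations do.

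Second, their normalization agrees with ours to first order when there is no censoring and $n/N\to0$, but not in general. For $C=2$, $n/N\to0$ and fixed $\lambda=N\rho$, their printed formula corresponds to information $r\lambda$. The uncensored counts are then Bernoulli variables carrying information about $r\lambda/(1+\lambda)^2$, while $I$ is of order $R\lambda^2$ for large $\lambda$.

Third, the exact recovery $\PP[\hat N=N]\to1$ of their Proposition~1 is impossible when $n/N\to0$. The $\chi^2$ divergence of $\mathrm{Binomial}(M-1,\rho)$ from $\mathrm{Binomial}(M,\rho)$ is $\theta/M$, so $N$ and $N-1$ cannot be told apart. We therefore call an estimator \textit{consistent} if its ratio to $N$ tends to one in probability.

The next theorem is the main result.

\begin{theor}{\textbf{(Distribution of the MLE for unknown density).}}\label{th:unknown}
There are an absolute constant $A$ and a constant $c_\epsilon$ such that the following holds under Assumptions \ref{as:graph}--\ref{as:range}, with $\Delta=c_\epsilon(\log N)^A/\sqrt R$.
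\begin{itemize}
\item[(i)] The MLE satisfies
\begin{equation}\label{eq:main}
\sup_{K\ge n}\left|\PP[\hat N\le K]-\Phi\left(\sqrt J\Big\{1-\frac{N}{K+\frac12}\Big\}\right)\right|\le\Delta .
\end{equation}
In particular, $|\PP[\hat N=\infty]-\Phi(-\sqrt J)|\le\Delta$.
\item[(ii)] For every $\tau\ge1$, the set
\[
\Big\{K:\ \sup_{\rho'}\mathcal L(K,\rho')\ge e^{-\tau^2/2}\sup_\Theta\mathcal L\Big\}
\]
contains $N$ with probability at least $2\Phi(\tau)-1-\Delta$.
\end{itemize}
\end{theor}

When $\Delta\to0$, formula \eqref{eq:main} describes three regimes. If $J\to J_0\in(0,\infty)$, then $N/\hat N$ converges in law to the positive part of a normal variable with mean $1$ and variance $1/J_0$. If $1\ll J\ll N^2$, then $\hat N$ is asymptotically normal with variance $N^2/J$. If $N^2/J$ has a finite positive limit, then $\hat N-N$ converges to a normal variable rounded to the nearest integer. The confidence set in (ii) is valid in all three and needs no estimate of $J$.

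\section{Efficiency and sample size requirements}\label{sec:eff}

The function in \eqref{eq:main} also limits what any other estimator can achieve.

\begin{theor}{\textbf{(A bound for all estimators).}}\label{th:lower}
The constants in Theorem~\ref{th:unknown} can be chosen so that the following also holds under Assumptions \ref{as:graph}--\ref{as:range}. For every integer $K\ge n$ there is $\rho_K\in(0,1)$ such that every event $E$ satisfies
\[
\PP_{N,\rho}[E]\le\Phi\big(\sqrt J\,|1-N/K|\big)+\big(\PP_{K,\rho_K}[E]-\tfrac12\big)_++\Delta .
\]
\end{theor}

Suppose that $\tilde N$ has the true size as a median at every parameter value, and let $n\le K_1<N<K_2$. Applying the theorem to $\{\tilde N<K_2\}$ and $\{\tilde N>K_1\}$ gives
\[
\PP[K_1<\tilde N<K_2]\le\Phi\big(\sqrt J\{1-N/K_2\}\big)-\Phi\big(\sqrt J\{1-N/K_1\}\big)+2\Delta .
\]
By \eqref{eq:main}, the MLE attains this bound up to $O(\Delta)$ and a shift of each endpoint by $1/2$.

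\begin{prop}{\textbf{(Order of the information).}}\label{pr:J}
Under Assumptions \ref{as:graph}--\ref{as:range}, if $R\ge\epsilon n$ and $n$ exceeds a constant depending on $\epsilon$, then
\[
J\asymp n^3\rho/N+n\rho^2 .
\]
\end{prop}

The first term comes from the decline of the mean count during the survey. The second comes from the gap between the mean and the variance of a binomial variable, as in Hall (1994). Under arbitrary censoring, \eqref{eq:Jorder} below gives $J$ up to logarithmic factors.

\begin{coro}{\textbf{(When $N$ can be estimated).}}\label{co:iff}
Consider a sequence of models satisfying Assumptions \ref{as:graph}--\ref{as:range} with $R/(\log N)^{2A}\to\infty$.
\begin{itemize}
\item[(i)] If $J\to\infty$, then $\hat N$ is consistent. If also $J=o(N^2)$, as is the case when $n\rho/N\to0$, then $\sqrt J(\hat N-N)/N$ is asymptotically standard normal.
\item[(ii)] If $J$ is bounded, there are $\rho'<\rho$ with $\rho'\asymp\rho$ such that no estimator is consistent under both $(N,\rho)$ and $(2N,\rho')$.
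\item[(iii)] If $R\ge\epsilon n$, then $J\to\infty$ if and only if $n/\min\{(N/\rho)^{1/3},\rho^{-2}\}\to\infty$.
\end{itemize}
\end{coro}

\section{Random violations of the coupon distribution policy}\label{sec:viol}

Assumption~\ref{as:coupon} requires every unenrolled neighbour to be available. Suppose instead that each edge can carry a coupon with an unknown probability $\omega$, independently of the others, and that the policy holds for these edges. They form a $\mathcal G(N,\omega\rho)$ graph, so knowledge of $\rho$ no longer justifies the use of $\hat N_\rho$. The estimator $\hat N$ uses neither $\rho$ nor $\omega$. Provided $\omega\rho$ lies in the range of Assumption~\ref{as:range}, Theorems \ref{th:unknown} and \ref{th:lower} apply with $\omega\rho$ in place of $\rho$. This argument does not cover availability that varies between recruiters or over time.

\section{Discussion}

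In the censored binomial model, and once $R$ exceeds a power of $\log N$, the single quantity $J$ determines the law of the MLE, the chance of an infinite estimate, and the best attainable accuracy. An unknown density is costly. With bounded mean degree, $I$ is of order $n$, whereas $J$ is of order $n(n/N)^2$.

The results have limitations. We have not optimized $A$ or $c_\epsilon$, and Theorem~\ref{th:unknown} says nothing when $R\le(\log N)^{2A}$. We do not know whether its logarithmic factor can be removed. The lower bound concerns coupon counts only, and reported degrees or recruitment times may add information. Finally, all results rely on the homogeneous random graph model.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

The proofs extend the likelihood to complex parameters, so that one bound on it controls all its derivatives. The extension is the family of Katz (1965). Three other ingredients are classical: likelihood differences for an integer parameter (Feldman and Fox, 1968), localization by Hellinger brackets (Wong and Shen, 1995), and the testing argument for median-unbiased estimators (Pfanzagl, 1970).

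\section{Preliminaries}

Constants $c>0$ and those implied by $O(\cdot)$ depend only on $\epsilon$. After enlarging $c_\epsilon$, we may assume that $R$, and hence $n$ and $N$, exceed any such constant. Put
\[
M_i=N-i,\quad \mu_i=M_i\rho,\quad \sigma=\sqrt{N\rho},\quad s_*=n+\mu_n,\quad \bar s=N-\epsilon^2N/2 .
\]
Then $\sigma\gtrsim1$, $\epsilon\sigma^2\le\mu_i\le\sigma^2$, $s_*\le N-\epsilon^2N$ and $i+\mu_i=s_*-(1-\rho)(n-i)$. Call $X$ \textit{subexponential} if $\PP[|X|>t]\lesssim e^{-ct}$. We use five facts.

\medskip\noindent\textbf{(F1)} Chernoff's bounds give $\PP[Y_i\le\mu_i-t]\le e^{-t^2/(2\sigma^2)}$ and $\PP[Y_i\ge\mu_i+t]\le e^{-t^2/(2\sigma^2+t)}$. Thus $(Y_i-\mu_i)/\sigma$ is subexponential, and $\PP[i+Y_i\ge\bar s-1]\le e^{-cN}$.

\medskip\noindent\textbf{(F2)} We have $p_i(k+1)/p_i(k)=\theta(M_i-k)/(k+1)$ and $\theta(M_i-\mu_i)=\mu_i$. Hence $p_i(k-1)\le(1-1/\sigma)p_i(k)$ for $0\le k\le\mu_i-\sigma$, and $p_i(k+1)\le p_i(k)\sigma/(\sigma+1)$ for $k\ge\mu_i+\sigma$.

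\medskip\noindent\textbf{(F3)} The set $\{\lfloor\mu_i\rfloor,\lceil\mu_i\rceil\}$ contains a mode and a median of $Y_i$ (Kaas and Buhrman, 1980). By (F2), its points have comparable probabilities. So $\pi_i\le1/2$ if $C\le\mu_i$, and $\pi_i\gtrsim1$ if $C>\mu_i$.

\medskip\noindent\textbf{(F4)} We have $\pi_i-\pi_{i-1}=\rho\,p_i(C-1)$. The waiting time for the $C$th success in Bernoulli trials has a log-concave mass function, so both of its tails are log-concave. Thus $\pi_i$ and $1-\pi_i$ are log-concave in $N-i$.

\medskip\noindent\textbf{(F5)} The derivatives of $\log p_i(k)$ in $\log N$ and $\log\theta$ are
\[
H_i(k)=\sum_{j=0}^{k-1}\frac N{M_i-j}-\int_0^{\mu_i}\frac{N\,dt}{M_i-t}\qquad\text{and}\qquad k-\mu_i .
\]
Differentiation in $\rho$ shows that $\EE\sum_{j<Y_i}(M_i-j)^{-1}=\sum_{j=1}^{M_i}\rho^j/j$, so $\EE H_i(Y_i)=O(\rho^{M_i})$. Also $f_i(C)\ge\rho^{M_i}$ whenever $f_i(C)>0$. Differentiating \eqref{eq:f} gives
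\[
S_{i1}=\EE[H_i(Y_i)\mid Z_i]-\one\{Z_i=C\}\frac{\EE H_i(Y_i)}{f_i(C)},\qquad S_{i2}=\EE[Y_i-\mu_i\mid Z_i].
\]
The last term of $S_{i1}$ is bounded and has second moment $O(e^{-cN})$. Both scores are $O(N\log N)$.

\medskip
For complex $\varphi_0,\theta'$ with $\operatorname{Re}\theta'>-1/2$, put $\varphi(s)=\varphi_0-\theta's$ and
\[
p_i'(k)=\frac1{k!}\prod_{j=0}^{k-1}\varphi(i+j)\cdot\exp\Big\{-\varphi(i)\int_0^1\frac{dt}{1+\theta't}\Big\},\qquad 1+u(s)=\frac{\varphi(s)}{\theta(N-s)} .
\]
Define $f_i'$ from $p_i'$ as in \eqref{eq:f}. Primes never denote derivatives. The choice $\varphi(s)=\theta'(K-s)$ with $\theta'=\rho'/(1-\rho')$ gives the point $(K,\rho')$ of $\Theta$, and $\varphi\equiv\lambda'$ gives $(\infty,\lambda')$.

\begin{lemma}{\textbf{(Complex likelihood ratios).}}\label{le:complex}
(a) Let $s_*\le s^+\le\bar s$, and suppose $|u|<1/10$ on $[0,s^+]$. For $i+k\le s^+$ we have $p_i'(k)=p_i(k)e^{\Lambda_i(k)}$, where $\Lambda_i(k)$ is analytic in $(\varphi_0,\theta')$ and
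\[
|\Lambda_i(k)|\le2|k-\mu_i|U+2\sigma^2U^2+kU_1 .
\]
Here $U$ is the maximum of $|u|$ between $i+k$ and $i+\mu_i$, and $U_1$ is the maximum of $|du/ds|$ on $[0,s^+]$.

(b) For every integer $l\ge1$,
\begin{equation}\label{eq:beta}
1-\sum_{k<l}p_i'(k)=l\,p_i'(l)\int_0^1(1-v)^{l-1}\exp\Big\{\varphi(i+l)\int_0^v\frac{dt}{1+\theta't}\Big\}dv .
\end{equation}
In particular, $|1-\sum_{k\le l}p_i'(k)|\le(l+1)|p_i'(l)|$ if $|\varphi(i+l)|\le l-1$.
\end{lemma}

\begin{proof}
(a) Write $\mu=\mu_i$ and $u_0=u(i+\mu)$. We claim that one can take
\begin{equation}\label{eq:Lambda}
\Lambda_i(k)=\sum_{j<k}\log\{1+u(i+j)\}-\int_0^{\mu}\log\{1+u(i+t)\}dt-\mu\Gamma,
\end{equation}
where
\[
\Gamma=\int_0^{u_0}\frac{(u_0-v)\,dv}{(1+v)(1+\theta'+v)} .
\]
Take real parameters near the true ones, and put $M'=\varphi(i)/\theta'$ and $\rho'=\theta'/(1+\theta')$. Integration gives
\[
M'\log(1+\theta')-\int_0^\mu\log\frac{\varphi(i+t)}t\,dt=\mu\log\frac{\mu}{M'\rho'}+(M'-\mu)\log\frac{M'-\mu}{M'(1-\rho')}.
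\]
Since $M'-\mu=\mu(1+u_0)/\theta'$, the right side is $\mu$ times
\[
\frac{1+u_0}{\theta'}\log\frac{(1+u_0)(1+\theta')}{1+\theta'+u_0}-\log\frac{1+\theta'+u_0}{1+\theta'} .
\]
This equals $\Gamma$, as two differentiations in $u_0$ show. Subtracting the same identity at the true parameter, where $u_0=0$, proves the claim for these real parameters. The hypotheses define a convex open subset of $\mathbb C^2$, so the claim extends by analytic continuation.

Now $|\Gamma|\le2|u_0|^2$. Replacing the sum in \eqref{eq:Lambda} by the integral over $[0,k]$ costs at most $kU_1$, and the remaining integral is at most $2|k-\mu|U$ in modulus.

(b) For real $M'$, differentiation in $\rho'$ verifies that
\[
1-\sum_{k<l}\binom{M'}k\rho'^k(1-\rho')^{M'-k}=l\binom{M'}l\int_0^{\rho'}t^{l-1}(1-t)^{M'-l}dt .
\]
Substitute $t=\rho'(1-v)$ and continue analytically to obtain \eqref{eq:beta}. Since $|1+\theta't|\ge1-t$, its integrand has modulus at most one when $|\varphi(i+l)|\le l-1$.
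\end{proof}

\section{Proof of Theorem \ref{th:known}}

Put $e_i=(\mu_i-C)_+$ and $D=\sigma+e_n$.

\medskip\noindent\textit{Step 1: an exponential moment.} Give each pair $(i,k)$ with $k<C$ the probability $p_i(k)/R$. We claim that $|k-\mu_i|/D$ is subexponential under this law.

Given $i$, let $y$ be the point of $\{0,\dots,C-1\}$ nearest to $\mu_i$. By (F2), $|k-y|/\sigma$ is subexponential, and $|y-\mu_i|\le e_i+1$. It remains to treat $e_i/D$. Let $i_0$ be the largest index with $e_i\ge\sigma$; if there is none, we are done. For $i\ge i_0$ we have $e_i\lesssim D$. For $i\le i_0$, (F2) gives $\pi_i\le\sigma p_i(C-1)$, so $\pi_{i-1}\le(1-\rho/\sigma)\pi_i$ by (F4). Hence $\sum_{i\le i_0-t}\pi_i\le e^{-t\rho/\sigma}R$ for integers $t\ge0$, while $e_{i_0-t}=e_{i_0}+t\rho$. This proves the claim.

\medskip\noindent\textit{Step 2: an envelope.} Take $\varphi(s)=\theta\{N(1+x)-s\}$ for complex $|x|\le\delta/D$, where $\delta=\delta(\epsilon)$ is small. Then $u(s)=xN/(N-s)$, and Lemma~\ref{le:complex}(a) with $s^+=\bar s$ gives
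\begin{equation}\label{eq:Lknown}
|\Lambda_i(k)|\lesssim\delta\,(1+|k-\mu_i|/D),\qquad i+k\le\bar s,
\end{equation}
with a constant independent of $\delta$. Let $\ell_i(x)=\log\{f_i'(Z_i)/f_i(Z_i)\}$ if $i+Z_i\le\bar s$, and $\ell_i=0$ otherwise. We show that $\ell_i$ is analytic on the disc and that $|\ell_i|\le F_i$ there, where
\begin{equation}\label{eq:env}
\sum_i\EE F_i^j\lesssim R,\qquad j=1,2,3 .
\end{equation}
Uncensored values are covered by \eqref{eq:Lknown} and Step~1. Consider $Z_i=C$ with $i+C\le\bar s$.

Suppose that $C\le\mu_i$. Then $f_i(C)\ge1/2$ and
\[
|f_i'(C)-f_i(C)|\le\EE\big[e^{c\delta(1+|Y_i-\mu_i|/D)}-1;\,Y_i<C\big].
\]
For small $\delta$ the right side is at most $1/4$ by (F1), and its sum over $i$ is $O(R)$ by Step~1. Four times this quantity bounds $|\ell_i|$.

Suppose that $C>\mu_i$. By (F3) there are $O(R)$ such indices. By \eqref{eq:beta},
\[
f_i'(C)/f_i(C)=e^{\Lambda_i(C)}\,\EE(1+\theta V)^{Nx},
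\]
where $V$ has density proportional to $(1-v)^{C-1}(1+\theta v)^{M_i-C}$ on $(0,1)$. The logarithmic derivative of this density is at most $\mu_i-(C-1)(1+v)\le1-\mu_iv/2$. This is at most $-\sigma$ for $v\ge2(1+\sigma)/\mu_i$, so $\sigma V$ is subexponential. As $|Nx\log(1+\theta V)|\lesssim\delta\sigma V$, the expectation is within $1/2$ of one for small $\delta$. Thus $|\ell_i|\lesssim1+|Y_i-\mu_i|/\sigma$ on $\{Y_i\ge C\}$, and \eqref{eq:env} follows.

\medskip\noindent\textit{Step 3: moment identities.} On the disc, $\EE e^{\ell_i(x)}=1+O(e^{-cN})$. There is no error if $i+C\le\bar s$. Otherwise apply Lemma~\ref{le:complex}(b) with $l=\lfloor\bar s\rfloor-i$. Here $|\varphi(i+l)|\le\mu_i\le l-1$, and $|p_i'(l)|\le e^{-cN}$ for small $\delta$ by (F1) and \eqref{eq:Lknown}.

Let dots denote derivatives at $x=0$. Cauchy's estimates and (F5) give
\[
\EE\dot\ell_i=O(e^{-cN}),\qquad\sum_i\EE\dot\ell_i^2=I+O(e^{-cN}),\qquad\sum_i\EE\ddot\ell_i=-I+O(e^{-cN}).
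\]
On the disc of half the radius, the $j$th derivative of $\ell_i$ is $O(D^jF_i)$ for $j\le3$. In particular, $I\lesssim RD^2$.

\medskip\noindent\textit{Step 4: the information.} For $k\le\mu_i$, (F5) gives $H_i(k)\le-(\mu_i-k)$. Therefore
\[
I\ge\Sigma:=\sum_i\pi_i\,\EE[(\mu_i-Y_i)_+^2\mid Y_i<C].
\]
Each conditional expectation is at least $e_n^2$. By monotonicity it is also at least $\EE(\mu_i-Y_i)_+^2\ge(\EE|Y_i-\mu_i|)^2/4$. The last quantity is $\gtrsim\sigma^2$ by H\"older's inequality, since the variance is $\asymp\sigma^2$ and the fourth central moment is $O(\sigma^4)$. So $\Sigma\gtrsim RD^2$. Also $\Sigma\le n\sigma^2$, and hence $I\asymp RD^2\lesssim nN\rho$.

\medskip\noindent\textit{Step 5: normal approximation.} For an integer $K$, put $x=(K+\frac12-N)/N$ and $t=x\sqrt I$. Note that $|x|\ge1/(2N)$. Suppose first that $|t|\le c_1\sqrt R$ with $c_1$ small, so that $|x|D\asymp|t|/\sqrt R$ is small. The real variables
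\[
X_i=N\big\{\ell_i(x+\tfrac1{2N})-\ell_i(x-\tfrac1{2N})\big\}=\dot\ell_i+x\ddot\ell_i+O(x^2D^3F_i)
\]
are independent. Their sum has mean $-xI\{1+O(|x|D)\}$ and variance $I\{1+O(|x|D)\}$, and $\sum_i\EE|X_i|^3\lesssim RD^3$. By the Berry--Esseen theorem, $\PP[\sum X_i<0]$ and $\PP[\sum X_i\le0]$ both equal
\[
\Phi\big(t\{1+O(|t|/\sqrt R)\}\big)+O(R^{-1/2})=\Phi(t)+O(R^{-1/2}).
\]
Outside an event of probability $O(e^{-cN})$, we have $\sum X_i=N\log\{\mathcal L(K+1,\rho)/\mathcal L(K,\rho)\}$. The likelihood is log-concave in $K$, by (F4) and the log-concavity of binomial coefficients. So a negative sum implies $\hat N_\rho\le K$, and a positive sum implies $\hat N_\rho>K$.

This proves the bound for $|t|\le c_1\sqrt R$. Consecutive values of $t$ differ by $\sqrt I/N=O(1)$, so the other values of $K$ follow by monotonicity. \qed

\section{Proof of Theorem \ref{th:unknown}}

Put $L=\log N$. Write $x\preceq y$ if $|x|\lesssim L^{A'}y$ for an absolute constant $A'$, and $x\approx y$ if $x\preceq y\preceq x$. We may assume $R\ge L^{A_0}$, since otherwise the theorem is trivial for $A\ge A_0/2$. The absolute constant $A_0$ is chosen last, and no other exponent in this section depends on it. A quantity is \textit{negligible} if it is $O(e^{-cL^2})$.

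Put $s^+=s_*+\sigma L^2\le\bar s$ and $B_i=\{k\ge0:|k-\mu_i|\le\sigma L^2\}$. By (F1), $\PP[Y_i\notin B_i]$ is negligible. Define
\[
\kappa=\frac N{N-s_*},\qquad\psi(s)=\frac N{N-s}-\kappa,\qquad\mathcal I(a,b)=\sum_i\EE\{bS_{i1}+(a-\kappa b)S_{i2}\}^2 .
\]
Then $\kappa\asymp1$, $\psi(s_*)=0$, $d\psi/ds\asymp1/N$ on $[0,\bar s]$, and $J=\min_a\mathcal I(a,1)$. Each point of $\Theta$ has $u=\alpha+\beta\psi$ for some real $\alpha,\beta$. We measure its distance from the truth by
\[
\mathcal H^2=\sum_i\sum_z\big\{f_i'(z)^{1/2}-f_i(z)^{1/2}\big\}^2 .
\]

\subsection{Separation of parameter points}

Let $k_i=\min(C-1,\lceil\mu_i\rceil)$, which is at least $1$ because $C\ge2$. By (F3) and unimodality,
\begin{equation}\label{eq:mode}
p_i(k_i)\gtrsim\max_{k<C}p_i(k).
\end{equation}
For an integer $g\ge0$, put $m=g+1$ and $G_i=\{k_i-1-5g,\dots,k_i\}$.

\begin{lemma}{\textbf{(Two blocks).}}\label{le:blocks}
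Let $w_0$ be an integer with $8/\epsilon\le w_0\le n$. Suppose that $G_i\subset B_i$ and $p_i\ge p_*$ on $G_i$ for all $i>n-w_0$. For real $\alpha,\beta$ there is $\eta\ge0$ with
\[
\eta\gtrsim|\beta|(w_0+m)/N,\qquad|\alpha|\lesssim\eta+|\beta|(w_0+\sigma L^2)/N,
\]
such that $\mathcal I(\alpha,\beta)\gtrsim w_0mp_*(m\eta)^2$. A point of $\Theta$ with $u=\alpha+\beta\psi$ has $\mathcal H^2\gtrsim w_0mp_*\min(1,m\eta)^2$.
\end{lemma}

\begin{proof}
Consider the following two blocks of pairs $(i,k)$:
\begin{align*}
&n-w_0<i\le n-3w_0/4,&&k_i-1-5g\le k\le k_i-1-4g;\\
&n-w_0/4<i\le n,&&k_i-1-2g\le k\le k_i-1-g.
\end{align*}
Each block has $\gtrsim w_0m$ members. Within a block, the points $(i,k)$ and $(i,k+m)$ are all distinct, and $k,k+m\in G_i$. Call $i+k,\dots,i+k+m-1$ the \textit{sites} of $(i,k)$. All sites lie in $[0,s^+]$, within $w_0+\sigma L^2$ of $s_*$.

For $i<j$ we have $k_i-k_j\le\rho(j-i)+1$. Hence every site of the second block exceeds every site of the first by at least $g+\epsilon w_0/2-1\gtrsim w_0+m$. Let $s_0$ be the midpoint of this gap, and let $u=\alpha+\beta\psi$. Choose the second block if $\beta u(s_0)\ge0$, and the first otherwise. On the sites of the chosen block, $u$ does not change sign and
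\[
|u|\ge\eta:=|u(s_0)|+c|\beta|(w_0+m)/N .
\]
Since $\alpha=u(s_*)$, this $\eta$ satisfies the two stated inequalities.

By (F5), the score in $\mathcal I(\alpha,\beta)$ increases by $u(i+k)$ when an uncensored count moves from $k$ to $k+1$. Its values at $k$ and $k+m$ therefore differ by at least $m\eta$. Summing over the block gives the bound on $\mathcal I$.

At a point of $\Theta$, the ratio $r_i=p_i'/p_i\ge0$ satisfies $r_i(k+1)=\{1+u(i+k)\}r_i(k)$. So either $r_i(k+m)=0$, or $|\log r_i(k+m)-\log r_i(k)|\ge\log(1+m\eta)$. In both cases
\[
\{r_i(k)^{1/2}-1\}^2+\{r_i(k+m)^{1/2}-1\}^2\gtrsim\min(1,m\eta)^2 .
\]
Summing gives the bound on $\mathcal H^2$.
\end{proof}

Let $W=\{i:\pi_i\ge N^{-10}\}=\{n-w+1,\dots,n\}$. Since $\pi_i$ is nondecreasing, $w\pi_n\ge R/2$. Define a norm on $\mathbb C^2$ by
\[
\|(a,b)\|=\sigma|a|+\sigma(w+\sigma)|b|/N .
\]

\begin{lemma}{\textbf{(Separation).}}\label{le:sep}
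Either $w=n$ or $\sigma/\rho\preceq w$. Consequently $s^+\preceq\sigma(w+\sigma)$. Moreover, $R\|h\|^2\preceq\mathcal I(h)$ for $h\in\mathbb R^2$, and $R\min(1,\|(\alpha,\beta)\|)^2\preceq\mathcal H^2$ at every point of $\Theta$.
\end{lemma}

\begin{proof}
Take $g=\lfloor\sigma/L^3\rfloor$, so that $m\approx\sigma$. For $i\in W$, (F1) gives $|k_i-\mu_i|\le\sigma\sqrt{20L}+1$. If $g\ge1$, then $\sigma\ge L^3$, the elements of $G_i$ are positive, and the ratios in (F2) are $1+O(L/\sigma)$ on $G_i$. If $g=0$, then $G_i=\{k_i-1,k_i\}$ and $1\lesssim p_i(k_i)/p_i(k_i-1)\lesssim L^6$. In both cases $G_i\subset B_i$ and $p_i\approx p_i(k_i)$ on $G_i$.

Summing over $G_i$ gives $\sigma p_i(k_i)\preceq\pi_i$. Summing \eqref{eq:mode} over the values $k<C$ in $B_i$ gives the reverse bound. Thus
\begin{equation}\label{eq:flat}
p_i(k)\approx\pi_i/\sigma,\qquad i\in W,\ k\in G_i .
\end{equation}

If $w<n$, then $\pi_{n-w}<N^{-10}\le\pi_n/2$. By (F4), \eqref{eq:mode} and \eqref{eq:flat},
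\[
\pi_n/2\le\rho\sum_{i\in W}p_i(C-1)\preceq w\rho\pi_n/\sigma .
\]
This is the first assertion. As $\sigma^2/\rho=N$, in either case $n\preceq\sigma w$. Hence $s^+\preceq n+\sigma^2\preceq\sigma(w+\sigma)$.

On $W$, $\log\pi_i$ is concave with values in $[-10L,0]$. So $\pi_i\ge e^{-20}\pi_n$ for the last $w_0=\lceil w/L\rceil$ indices. Apply Lemma~\ref{le:blocks} with $p_*\approx\pi_n/\sigma$. Then $R\preceq w_0mp_*$ and $\|(\alpha,\beta)\|\preceq m\eta$, which gives the remaining assertions.
\end{proof}

\subsection{Localization of the maximizer}

\begin{lemma}{\textbf{(Localization).}}\label{le:loc}
Outside an event of negligible probability, every point of $\Theta$ with $\mathcal H^2\ge L^2$ has smaller likelihood than the true point.
\end{lemma}

\begin{proof}
We partition $\Theta$ into $N^{O(1)}$ cells, on each of which the law of every $\min(Y_i,N)$ varies by at most $N^{-4}$ in total variation. For each $K\le N^8$, cut the range of $\rho'$ into intervals of length $N^{-12}$. For $N^8<K\le\infty$, use $\lambda'$, which is defined as $K\rho'$ for finite $K$. If $\lambda'\le2N$, Le Cam's Poisson approximation puts the law of $Y_i$ within $6N^{-6}$ of $\mathrm{Poisson}(\lambda')$, and we cut the range of $\lambda'$ into intervals of length $N^{-5}$. The points with $\lambda'>2N$ form one cell, since they give $\{Y_i<N\}$ probability at most $e^{-cN}$.

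In each cell that meets $\{\mathcal H^2\ge L^2\}$, fix a point of that set, with mass functions $f_i''$. Under the true law $Z_i<N$, so $f_i'(Z_i)\le f_i''(Z_i)+N^{-4}$ throughout the cell. Therefore
\[
\EE\sup_{\rm cell}\prod_i\Big\{\frac{f_i'(Z_i)}{f_i(Z_i)}\Big\}^{1/2}\le\prod_i\Big[\sum_z\{f_i(z)f_i''(z)\}^{1/2}+N^{-3/2}\Big]\le e^{1-L^2/2}.
\]
Markov's inequality and a union bound finish the proof.
\end{proof}

\subsection{Expansion of the likelihood}

For $h=(a,b)\in\mathbb C^2$, set $1+u=(1+a)(1+b\psi)$. The corresponding $\varphi$ is affine, with
\begin{equation}\label{eq:coord}
\theta'=\theta(1+a)(1-\kappa b)\qquad\text{and zero at}\qquad K=s_*+\frac{N-s_*}{1-\kappa b}.
\end{equation}
The size $K$ depends on $b$ alone, and $b=1/\kappa$ represents $K=\infty$. At $h=0$, the differentials of $\log K$ and $\log\theta'$ are $b$ and $a-\kappa b$. So $\mathcal I$ is the information form in these coordinates.

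Call $z$ \textit{typical} for $i$ if $f_i(z)\ge N^{-10}$. The count $Z_i$ is atypical with probability at most $N^{-9}$. From now on, let $\ell_i(h)=\log\{f_i'(Z_i)/f_i(Z_i)\}$ if $Z_i$ is typical, and $\ell_i=0$ otherwise.

\begin{lemma}{\textbf{(Analytic envelope).}}\label{le:env}
For an absolute constant $A_1$, each $\ell_i$ is analytic on $\{\|h\|\le L^{-A_1}\}$. On this set,
\[
|\ell_i(h)|\le F_i:=\one\{Z_i<C\}+\pi_i+1/N,\qquad\EE e^{\ell_i(h)}=1+O(N^{-9}).
\]
\end{lemma}

\begin{proof}
For $\|h\|\le1$ and $s\in[0,s^+]$,
\[
|\theta'-\theta|\lesssim\|h\|,\qquad|u(s)|\lesssim\frac{\|h\|}\sigma\Big(1+\frac{|s-s_*|}{w+\sigma}\Big),\qquad\Big|\frac{du}{ds}\Big|\lesssim\frac{\|h\|}{\sigma^2}.
\]
By Lemma~\ref{le:sep}, $|u|\preceq\|h\|$ on $[0,s^+]$. So Lemma~\ref{le:complex}(a) applies when $A_1$ is large.

Put $\zeta=|k-\mu_i|/\sigma$, and consider two kinds of pairs $(i,k)$. If $i\in W$ and $k\le\max B_i$, then $n-i\le w$. If $i\notin W$ and $k<C$, then $C\le\mu_{n-w}$ by (F3). In this case $\sigma\zeta\ge\rho(n-w-i)$, and Lemma~\ref{le:sep} gives $n-i\preceq w(1+\zeta)$. For both kinds,
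\[
U\preceq\|h\|(1+\zeta)/\sigma,\qquad|\Lambda_i(k)|\preceq\|h\|(1+\zeta)^2 .
\]
Choose $A_1$ so that $|\Lambda_i(k)|\le(1+\zeta)^2/(100L^4)$ for these pairs, and $U\le1/\sigma$ when also $k\in B_i$. Then
\begin{equation}\label{eq:tenth}
|p_i'(k)-p_i(k)|\le p_i(k)/10\quad(k\in B_i),\qquad|p_i'(k)|\le e^{-\zeta^2/4}\quad(k<\min B_i).
\end{equation}
The second bound uses (F1), and it shows that the values below $B_i$ have negligible total weight.

For $i\in W$ and $l=\max B_i$, we have $|\varphi(i+l)|\le\mu_i(1+1/\sigma)\le l-1$, and $p_i'(l)$ is negligible. Lemma~\ref{le:complex}(b) gives
\begin{equation}\label{eq:mass}
\sum_{k\in B_i}p_i'(k)=1+\text{negligible},\qquad i\in W .
\end{equation}

A typical $z<C$ has $i\in W$ and $z\in B_i$, so $|\ell_i|\le1$ there. If $C$ is typical, then $C\le\max B_i$, and
\[
|f_i'(C)-f_i(C)|\le\min(\pi_i,1-\pi_i)/10+\text{negligible}.
\]
The bound with $\pi_i$ follows by summing \eqref{eq:tenth} over $k<C$. The bound with $1-\pi_i$ is needed only for $i\in W$, where it follows from \eqref{eq:mass} by summing over the values $k\ge C$ in $B_i$. Dividing by $f_i(C)=1-\pi_i\ge N^{-10}$ gives analyticity and the envelope.

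For $i\notin W$, only $C$ is typical, and $f_i'(C)=1+O(N^{-10})$. For $i\in W$, the sum of $f_i'$ over typical values differs from \eqref{eq:mass} by $O(N^{-9})$, by \eqref{eq:tenth}. This proves the last assertion.
\end{proof}

Measure derivatives in the norm $\|\cdot\|$. By Cauchy's estimates, the derivatives of $\ell_i$ of order at most three are $\preceq F_i$ on the ball of half the radius. Applied to $\EE e^{\ell_i}$, the same estimates give, at $h=0$,
\[
\EE\nabla\ell_i\preceq N^{-9},\qquad\EE(\nabla^2\ell_i+\nabla\ell_i\nabla\ell_i^\top)\preceq N^{-9}.
\]
By (F5), the score in a real direction $h$ is $O(N^2L\|h\|)$. Removing the atypical values therefore changes $\mathcal I(h)$ by $O(N^{-3}\|h\|^2)$. Since $F_i\le3$ and $\sum_i\EE F_i\lesssim R$, we obtain $\mathcal I(h)\preceq R\|h\|^2$. Together with Lemma~\ref{le:sep}, this gives
\begin{equation}\label{eq:Jorder}
\mathcal I(h)\approx R\|h\|^2,\qquad J\approx R\sigma^2(w+\sigma)^2/N^2 .
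\end{equation}

Choose linear coordinates $(t,v)$ on $\mathbb R^2$ with $t=b\sqrt J$ and $\mathcal I(h)=t^2+v^2$. In these coordinates, the $j$th derivatives of $\ell_i$ are $\preceq F_iR^{-j/2}$ for $j\le3$.

By Lemma~\ref{le:sep}, a point of $\Theta$ with $\mathcal H^2<L^2$ has $\|(\alpha,\beta)\|\preceq R^{-1/2}$. It is thus represented by $h=(\alpha,\beta/(1+\alpha))$, and $\mathcal I(h)\preceq1$. Fix $T=L^{A_2}$, with $A_2\ge2$ absolute, such that all these points have $|t|,|v|\le T/4$. Let $Q=[-T,T]^2$. For large $A_0$, the square $Q$ lies in the ball of half the radius, and $|a|\le1/2$ on $Q$.

Let $\ell=\sum_i\ell_i$ and $(\xi,\xi_2)=\nabla\ell(0)$. The Berry--Esseen theorem gives
\begin{equation}\label{eq:BE}
\sup_x|\PP[\xi\le x]-\Phi(x)|\preceq R^{-1/2}.
\end{equation}
Each entry of $\nabla^2\ell(0)$ is a sum of independent terms that are $\preceq1/R$ and have total variance $\preceq1/R$. By Bernstein's inequality, there is an event $\mathcal E$ of probability $1-O(1/N)$ on which
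\[
\sum_iF_i\lesssim R,\qquad|\xi_2|\le L,\qquad\nabla^2\ell(0)+\mathrm{Id}\preceq R^{-1/2}.
\]
We may also require on $\mathcal E$ that all counts are typical and that the conclusion of Lemma~\ref{le:loc} holds. On $\mathcal E$, the function $\ell$ is the log-likelihood ratio at the points of $\Theta$ in $Q$, and its third derivatives are $\preceq R^{-1/2}$. Taylor's formula gives
\begin{equation}\label{eq:quad}
\ell(t,v)=\xi t+\xi_2v-\tfrac12(t^2+v^2)+\mathcal R(t,v),\qquad|\mathcal R|+|\nabla\mathcal R|\le\Delta_0\quad\text{on }Q,
\end{equation}
with a deterministic $\Delta_0\preceq R^{-1/2}$.

\subsection{Distribution of the maximizer}

For real $K>0$ and for $K=\infty$, put $y_K=\sqrt J(1-N/K)$. Let $\gamma=(\kappa-1)/\sqrt J$. Since $\kappa-1\asymp s_*/N$, Lemma~\ref{le:sep} and \eqref{eq:Jorder} give $\gamma\preceq R^{-1/2}$. By \eqref{eq:coord}, a size $K>s_*$ corresponds to the line $t=t_K$, where
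\[
t_K=\frac{y_K}{1+\gamma y_K},\qquad1+\gamma y_K=\frac{\kappa(K-s_*)}K .
\]
The value $t_K$ increases with $K$. If $|y_K|\le T$, then $K>s_*$ and $t_K-y_K\preceq R^{-1/2}$.

The points of $\Theta$ in $Q$ are the segments $t=t_K$, for integer $K>s_*$ or $K=\infty$, and they form a compact set. On $\mathcal E$, a global maximizer therefore exists. Every maximizer $(\hat t,\hat v)$ satisfies $|\hat t|,|\hat v|\le T/4$, so $|y_{\hat N}|\le T/3$. This proves \eqref{eq:main} for those $K$ with $|y_{K+1/2}|>T/2$.

Now let $K\ge n$ be an integer with $|y_{K+1/2}|\le T/2$. On $[K,K+1]$, the derivative $\sqrt JN/x^2$ of $x\mapsto y_x$ is $O(1)$. For $K+\frac12\ge N/2$ this follows from $J\le I\lesssim N^2$. For smaller $K$ the derivative is $O(T/K)$, and $K\ge R$. The second derivative is then $O(1/K)=O(1/R)$. Hence $|t_K|,|t_{K+1}|\le T$, and
\[
\bar t:=\tfrac12(t_K+t_{K+1})\qquad\text{satisfies}\qquad\bar t-y_{K+1/2}\preceq R^{-1/2}.
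\]
Suppose that $\mathcal E$ holds and $\hat N\le K$. Comparing the maximizer with $(t_{K+1},\hat v)$ in \eqref{eq:quad} gives
\[
0\ge(t_{K+1}-\hat t\,)\big\{\xi-\tfrac12(t_{K+1}+\hat t\,)-\Delta_0\big\},
\]
so $\xi\le\bar t+\Delta_0$. If instead $\hat N>K$, comparison with $(t_K,\hat v)$ gives $\xi\ge\bar t-\Delta_0$. With \eqref{eq:BE}, this proves \eqref{eq:main}. Letting $K\to\infty$ gives the probability of an infinite estimate.

For part (ii), on $\mathcal E$ the global maximum of the log-likelihood ratio is at most $(\xi^2+\xi_2^2)/2+\Delta_0$. Its value at $(0,\xi_2)$, a point with size $N$, is at least $\xi_2^2/2-\Delta_0$. So $N$ is covered when $\xi^2\le\tau^2-4\Delta_0$, and \eqref{eq:BE} completes the proof. \qed

\section{Proofs for Section \ref{sec:eff}}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We keep the notation and reductions of the preceding section. If $|y_K|>T/2$, the bound is trivial for any $\rho_K$. Otherwise let $(K,\rho_K)$ be the point $(t,v)=(t_K,0)$, and let $X$ be its likelihood ratio with respect to the truth. For every event $E$,
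\[
\PP_{N,\rho}[E]-e^{-t^2/2}\,\PP_{K,\rho_K}[E]\le\EE(1-e^{-t^2/2}X)_+ .
\]
The function $x\mapsto(1-e^x)_+$ is monotone and $1$-Lipschitz, with values in $[0,1]$. By \eqref{eq:quad} and \eqref{eq:BE}, the right side differs by an amount $\preceq R^{-1/2}$ from
\[
\int(1-e^{tx-t^2})_+\,d\Phi(x)=\Phi(|t|)-\tfrac12e^{-t^2/2}.
\]
Since $t_K-y_K\preceq R^{-1/2}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:J}]
We show that $J\asymp n\sigma^2(n+\sigma)^2/N^2$, which is equivalent to the claim. Lemma~\ref{le:blocks} does not use the reduction $R\ge L^{A_0}$, so it is available here.

The last $w_0=\lceil\epsilon n/2\rceil$ indices have $\pi_i\ge\epsilon/2$. For these, (F1) gives $|k_i-\mu_i|\lesssim\sigma$. Moreover, mass at least $\epsilon/4$ lies on $O(\sigma)$ uncensored values, so $p_i(k_i)\gtrsim1/\sigma$ by \eqref{eq:mode}. Take $g=\lfloor\sigma/\sigma_0\rfloor$ for a large constant $\sigma_0=\sigma_0(\epsilon)$, so that $G_i\subset B_i$. On $G_i$, the ratios in (F2) are $1+O(1/\sigma)$ if $g\ge1$, and of order one if $g=0$. Lemma~\ref{le:blocks} thus applies with $p_*\asymp1/\sigma$ and $m\asymp\sigma$. Taking $\beta=1$ gives the lower bound.

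For the upper bound, $J\le\mathcal I(0,1)$. By (F5) and Jensen's inequality,
\[
\mathcal I(0,1)\lesssim\sum_i\EE\Big\{\sum_{j<Y_i}\psi(i+j)-\int_0^{\mu_i}\psi(i+t)\,dt\Big\}^2+e^{-cN}.
\]
When $i+Y_i\le\bar s$, the expression in braces is $O(\{|Y_i-\mu_i|(n+|Y_i-\mu_i|)+Y_i\}/N)$. It is always $O(NL)$. By (F1), its second moment is $O(\sigma^2(n+\sigma)^2/N^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:iff}]
Here $\Delta\to0$. For (i), apply \eqref{eq:main} with $K=\lfloor N(1\pm\delta)\rfloor$ for small fixed $\delta$, and with $K=\lfloor N(1+x/\sqrt J)\rfloor$ for fixed $x$. Theorem~\ref{th:known} gives $J\le I\lesssim nN\rho$.

For (ii), apply Theorem~\ref{th:lower} with $K=2N$ and $E=\{\tilde N<3N/2\}$. If $\PP_{2N,\rho_{2N}}[E]\to0$, then $\PP_{N,\rho}[E]\le\Phi(\sqrt J/2)+o(1)$, which stays away from one. By \eqref{eq:coord}, the odds of $\rho_{2N}$ are $\theta(1+a)(N-s_*)/(2N-s_*)$ with $|a|\le1/2$. Hence $\rho_{2N}<\rho$ and $\rho_{2N}\asymp\rho$.

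Part (iii) follows from Proposition~\ref{pr:J}.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Berchenko, Y. (2026). Nuisance structure and the detection boundary for population size: how profiling can change a rate, not only a constant. arXiv:2611.04453.

Berchenko, Y., Rosenblatt, J. D. and Frost, S. D. W. (2017). Modeling and analyzing respondent-driven sampling as a counting process. \textit{Biometrics} 73, 1189--1198.

Blumenthal, S. and Dahiya, R. C. (1981). Estimating the binomial parameter $n$. \textit{J. Amer. Statist. Assoc.} 76, 903--909.

Cheng, S., Eck, D. J. and Crawford, F. W. (2020). Estimating the size of a hidden finite set: large-sample behavior of estimators. \textit{Statistics Surveys} 14, 1--31.

Crawford, F. W., Wu, J. and Heimer, R. (2018). Hidden population size estimation from respondent-driven sampling: a network approach. \textit{J. Amer. Statist. Assoc.} 113, 755--766.

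Feldman, D. and Fox, M. (1968). Estimation of the parameter $n$ in the binomial distribution. \textit{J. Amer. Statist. Assoc.} 63, 150--158.

Hall, P. (1994). On the erratic behavior of estimators of $N$ in the binomial $N,p$ distribution. \textit{J. Amer. Statist. Assoc.} 89, 344--352.

Handcock, M. S., Gile, K. J. and Mar, C. M. (2015). Estimating the size of populations at high risk for HIV using respondent-driven sampling data. \textit{Biometrics} 71, 258--266.

Heckathorn, D. D. (1997). Respondent-driven sampling: a new approach to the study of hidden populations. \textit{Social Problems} 44, 174--199.

Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. \textit{Statistica Neerlandica} 34, 13--18.

Katz, L. (1965). Unified treatment of a broad class of discrete probability distributions. In \textit{Classical and Contagious Discrete Distributions} (G. P. Patil, ed.), 175--182.

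Khan, B., Lee, H.-W., Fellows, I. and Dombrowski, K. (2018). One-step estimation of networked population size: respondent-driven capture-recapture with anonymity. \textit{PLoS ONE} 13. arXiv:1710.03953.

Pfanzagl, J. (1970). On the asymptotic efficiency of median unbiased estimates. \textit{Ann. Math. Statist.} 41, 1500--1509.

Schmidt-Hieber, J., Schneider, L. F., Staudt, T., Krajina, A., Aspelmeier, T. and Munk, A. (2021). Posterior analysis of $n$ in the binomial $(n,p)$ problem with both parameters unknown, with applications to quantitative nanoscopy. \textit{Ann. Statist.} 49. arXiv:1809.02443.

\textit{When do time-to-detection surveys give finite abundance estimates? Exact likelihood boundaries for single and repeated visits, and the role of detection heterogeneity} (2026). arXiv:2612.21556.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \textit{Ann. Statist.} 23, 339--362.

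Yauck, M., Moodie, E. E. M., Fourmigue, A., Dvorakova, M., Lambert, G., Grace, D. and Cox, J. (2024). Estimating hidden population size from a single respondent-driven sampling survey. arXiv:2403.04564.
\par}
\end{document}
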